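\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\E}[1]{\mathtt{E}_{#1}}
\newcommand{\I}[1]{\mathtt{I}_{#1}}
\newcommand{\Id}[1]{\widehat{\mathtt{I}}_{#1}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Cxt}{\mathit{Cxt}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\langE}{\mathcal{L}^{0}}
\newcommand{\langI}{\mathcal{L}^{\mathtt{I}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ex}{^{\mathtt{E}}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\sys}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\pr}[1]{\mathit{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}
{\hspace*{\fill}$\blacksquare$\medskip}

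\begin{document}

\title{Laws of Explicit Belief Ground Exactly\\ the Modal Logics of Universal Frame Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lorini's semantics for epistemic logic, accessibility relations are computed from belief bases. We determine which logics of implicit belief can be obtained by imposing axiom schemata on belief bases while leaving the common ground arbitrary. They are exactly the logics of classes of Kripke frames defined by universal first-order sentences. No further logic arises if the schemata and the definition of accessibility are replaced by arbitrary first-order conditions without equality or constants. Such a logic is obtained from a single schema if and only if it is recursively enumerable. We also show that one additional inference rule yields a complete axiomatization of explicit and implicit belief for every set of schemata. Finally, with finite belief bases and Lorini's accessibility relation, schemata enforce no single-agent principle beyond \sys{KT}, unless they force the agent's base to be empty.
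\end{abstract}

\section{Introduction}

Much of the success of Kripke semantics in epistemic logic \cite{FHMV} is due to correspondence theory. Truthfulness, introspection and many forms of interaction between agents are obtained by putting conditions on accessibility relations. Lorini \cite{Lorini18} objects that these relations are left unexplained, and proposes to compute them. In his semantics a state gives each agent a \emph{belief base}, the set of formulas she explicitly believes. Her alternatives are the states of a given \emph{context}, representing the common ground, that satisfy her base. She implicitly believes whatever holds at all her alternatives.

If belief bases are to explain accessibility, then the principles of implicit belief should follow from laws about belief bases. Sometimes they do. If every explicit belief is true, so is every implicit belief, whatever the context. If an agent explicitly believes that she has each of her explicit beliefs, then her implicit beliefs are positively introspective. Some particular systems of this kind have been studied \cite{Lorini19,Lorini20}. To our knowledge, it has not been determined how much of epistemic logic can be recovered in this way.

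This paper gives the answer. Call a modal logic \emph{groundable} if some set of schemata about explicit belief makes it the logic of implicit belief, over all contexts whose states obey the schemata. Our main result is that
\begin{quote}
\emph{a logic is groundable if and only if it is the logic of a class of frames defined by universal first-order sentences.}
\end{quote}
Thus \sys{K45}, \sys{S4}, \sys{S4.3}, \sys{S4.4} and \sys{S5} are groundable, while \sys{S4.2}, the logic of knowledge defended by Stalnaker \cite{Stalnaker}, is not. The proof provides a correspondence theory for belief bases: every groundable logic has an axiomatization which grounds it when it is read as being about explicit belief. The boundary is also robust. It stays where it is if the admissible states and the accessibility relations are specified by arbitrary first-order conditions on formulas, without equality or constants. In this sense Lorini's definition of accessibility is already as general as any other.

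Three further results complete the picture. First, one inference rule gives a completeness theorem for the language of explicit and implicit belief under every set of schemata. Secondly, every recursively enumerable groundable logic is grounded by a \emph{single} schema, which does not make the agents logically omniscient. Thirdly, many groundings need infinite bases. With finite bases and Lorini's relation, schemata enforce no single-agent principle beyond \sys{KT} on an agent whose base may be non-empty. For finitely many path axioms, under a non-degeneracy assumption, we determine exactly which multi-agent logics finite bases can ground.

Sections \ref{sec:language} and \ref{sec:semantics} fix the language and the semantics. The characterization is proved in Section \ref{sec:equiv} and the general completeness theorem in Section \ref{sec:axiomatics}. Section \ref{sec:awareness} relates groundings to the logic of general awareness and constructs the single schema. Section \ref{sec:finite} deals with finite bases. Earlier work is discussed in Section \ref{sec:related}.

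\section{A Language for Explicit and Implicit Beliefs}\label{sec:language}

We use the language of \cite{Lorini18}. Fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\dots,n\}$ of agents, $n\geq1$. The languages $\langE$ and $\lang$ are given by
\begin{align*}
\langE:\quad \alpha &::= p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\E{i}\alpha,\\
\lang:\quad \varphi &::= \alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\I{i}\varphi,
\end{align*}
with $p\in\Atm$ and $i\in\Agt$. The operators $\E{i}$ and $\I{i}$ express explicit and implicit belief. The other connectives and $\bot$ are the usual abbreviations, and $\Id{i}$ is $\neg\I{i}\neg$. For a word $v=j_1\dots j_k$ over $\Agt$ we write $\I{v}$ for $\I{j_1}\dots\I{j_k}$, and likewise $\E{v}$ and $\Id{v}$. The empty word is $\varepsilon$.

Let $\langI$ be the set of formulas of $\lang$ that contain no $\E{i}$. This is the ordinary multimodal language. The \emph{explicit reading} $\varphi\ex$ of $\varphi\in\langI$ is obtained by replacing each $\I{i}$ by $\E{i}$. This defines a bijection from $\langI$ onto $\langE$. By a \emph{logic} we mean a normal modal logic in $\langI$. The least logic containing a logic $\Lambda$ and a set $\Theta$ is written $\Lambda+\Theta$.

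A \emph{substitution} is a map $h:\Atm\to\langE$, extended to $\lang$ so as to commute with all connectives and operators, including the $\E{i}$. The formulas $h(\varphi)$ are the \emph{instances} of $\varphi$. We call $h$ \emph{onto} if $h(\langE)=\langE$. Since $\Atm$ is infinite, any assignment of formulas of $\langE$ to finitely many atoms extends to a substitution that is onto.

\section{Formal Semantics}\label{sec:semantics}

We recall the belief base semantics and define grounding. We then introduce a much wider family of semantics, and fix our terminology for Kripke frames.

\subsection{Multi-agent belief base semantics}

\begin{definition}[State \cite{Lorini18}]
A state, or multi-agent belief base, is a tuple $B=(B_1,\dots,B_n,V)$ with $B_i\subseteq\langE$ and $V\subseteq\Atm$. We put $B\models p$ iff $p\in V$, and $B\models\E{i}\alpha$ iff $\alpha\in B_i$. The Boolean clauses are the usual ones.
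\end{definition}

A state is determined by its \emph{truth set} $\{\alpha\in\langE: B\models\alpha\}$. Every subset of $\langE$ that obeys the clauses for $\neg$ and $\wedge$ is the truth set of a state.

\begin{definition}[Alternatives and contexts \cite{Lorini18}]\label{def:alt}
We put $B\R_iB'$ iff $B'\models\alpha$ for all $\alpha\in B_i$. A context is a non-empty set $\Cxt$ of states. For $B\in\Cxt$,
\begin{align*}
(B,\Cxt)\models\alpha &\iff B\models\alpha,\\
(B,\Cxt)\models\I{i}\varphi &\iff (B',\Cxt)\models\varphi\text{ for all }B'\in\Cxt\text{ with }B\R_iB',
\end{align*}
with the usual Boolean clauses. A formula is valid in $\Cxt$ if it is true at every $B\in\Cxt$. A context is consistent if each of its states has an $\R_i$-successor in it, for every $i$.
\end{definition}

Unlike \cite{Lorini18}, we require the actual state to belong to the context, as one must in order to cover knowledge \cite{Lorini19}. Consistency is treated separately in Proposition \ref{prop:consistent}.

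\begin{definition}[Grounding]\label{def:ground}
A law is a formula of $\langE$, regarded as a schema. Let $\Sigma$ be a set of laws. A $\Sigma$-state is a state satisfying all instances of the members of $\Sigma$, and a $\Sigma$-context is a context consisting of $\Sigma$-states. We write $\Lambda(\Sigma)$ for the set of formulas of $\langI$ valid in all $\Sigma$-contexts. We say that $\Sigma$ grounds $\Lambda$ if $\Lambda(\Sigma)=\Lambda$, and that $\Lambda$ is groundable if some set of laws grounds it.
\end{definition}

A law constrains each state separately and mentions neither alternatives nor the context. It is a specification of the agents, and $\Lambda(\Sigma)$ is what the specification guarantees under any common ground.

\begin{example}\label{ex:four}
Let $\Sigma=\{\E{1}p\to\E{1}\E{1}p\}$, and let $B\R_1B'\R_1B''$ be $\Sigma$-states. If $\alpha\in B_1$, then $\E{1}\alpha\in B_1$, so $\alpha\in B'_1$, so $B''\models\alpha$. Hence $B\R_1B''$, and $\I{1}p\to\I{1}\I{1}p$ belongs to $\Lambda(\Sigma)$.
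\end{example}

Substitutions act on states. Let $B^h$ be the state with truth set $\{\alpha:B\models h(\alpha)\}$, and let $\Cxt^h=\{B^h:B\in\Cxt\}$. Agent $i$'s base in $B^h$ is $\{\alpha:h(\alpha)\in B_i\}$.

\begin{lemma}\label{lem:pull}
If $B$ is a $\Sigma$-state, so is $B^h$. If $h$ is onto, then for all $B\in\Cxt$ and $\varphi\in\lang$ we have $(B^h,\Cxt^h)\models\varphi$ iff $(B,\Cxt)\models h(\varphi)$.
\end{lemma}

\begin{proof}
The first claim holds because substitutions compose. If $h$ is onto, every member of $B_i$ has the form $h(\alpha)$, so $B^h\R_iC^h$ iff $B\R_iC$. The second claim follows by induction on $\varphi$.
\end{proof}

\subsection{First-order belief base semantics}

Regard $\langE$ as an algebra with operations $\neg,\wedge,\E{1},\dots,\E{n}$. A \emph{condition on $k$ states} is a first-order sentence, without equality or constants, built from symbols for these operations and unary predicates $T_1,\dots,T_k$. It is evaluated in $\langE$, with $T_j$ denoting the truth set of the $j$-th state.

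\begin{definition}[First-order semantics]
A first-order semantics is a tuple $G=(\Psi,\rho_1,\dots,\rho_n)$, where $\Psi$ is a set of conditions on one state and each $\rho_i$ is a condition on two states. A $G$-context is a context whose states satisfy $\Psi$. In it, $\I{i}$ is interpreted as in Definition \ref{def:alt}, with the relation defined by $\rho_i$ in place of $\R_i$. We write $\Lambda(G)$ for the set of formulas of $\langI$ valid in all $G$-contexts.
\end{definition}

A set of laws is a special case. A law $\sigma(\vec p\,)$ is the condition $\forall\vec x\,T_1(\sigma(\vec x))$, and $\R_i$ is defined by $\forall x\,(T_1(\E{i}x)\Rightarrow T_2(x))$. Many other choices are available. One may use existential conditions, or make two states alternatives when the agent has the same base in both, or when one state satisfies some belief held in the other.

\subsection{Kripke semantics}

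A \emph{frame} is a tuple $(W,R_1,\dots,R_n)$ with $W\neq\emptyset$ and $R_i\subseteq W\times W$. A \emph{subframe} is its restriction to any non-empty subset. A context, with its accessibility relations and the valuations of its states, is a Kripke model. So we may speak of the frame of a context.

A class $\mathbf{C}$ of frames is \emph{universal} if it is defined by a set of universal first-order sentences, equality being allowed. Its logic is $\Log(\mathbf{C})$. This logic is \emph{strongly complete} for $\mathbf{C}$ if every set of formulas consistent with it is satisfiable over a frame in $\mathbf{C}$. We freely use the basic facts on canonical models, generated submodels, bounded morphisms and the standard translation \cite{BRV}. In particular, by the L\"owenheim--Skolem theorem, whatever is satisfiable over a universal class is satisfiable over a countable member of it.

The \emph{path tree} of a frame at $w_0$ has as nodes the sequences $w_0j_1w_1\dots j_kw_k$ with $w_{m-1}R_{j_m}w_m$ for all $m$. We write $e(u)$ for the last world of the node $u$. The $j$-children of $u$ are the nodes $ujw$.

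\section{Equivalences between semantics}\label{sec:equiv}

We prove the characterization by going round a cycle: from belief bases to universal classes, from these to a syntactic class of axioms, and from the axioms back to belief bases.

\paragraph{From belief bases to universal classes}
For a first-order semantics $G$, let $\mathbf{C}(G)$ be the class of frames all of whose finite subframes are isomorphic to frames of $G$-contexts. This class is universal, since the absence of a given finite subframe is expressed by a universal sentence. It contains the frame of every $G$-context.

Valuations cannot be changed freely in a context, because a change of valuation changes the states and hence the relations. So it is not even evident that $\Lambda(G)$ is closed under substitution. The following theorem shows that nevertheless every valuation of finitely many atoms can be realized.

\begin{theorem}\label{th:repr}
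Let $G$ be a first-order semantics, $M$ a countable Kripke model over a frame in $\mathbf{C}(G)$, and $P\subseteq\Atm$ a finite set. There is an isomorphism from the frame of $M$ onto the frame of a $G$-context which preserves the truth values of the atoms in $P$. Consequently $\Lambda(G)=\Log(\mathbf{C}(G))$.
\end{theorem}

\begin{proof}
Let $W$ be the set of worlds of $M$. To the operation symbols of $\langE$ add unary predicates $T_w$ and constants $d_w$ for $w\in W$, and constants $c_p$ for $p\in P$. Let $\Delta$ be the theory consisting of the following sentences, for all $w,v\in W$, $i\in\Agt$ and $p\in P$:
\begin{itemize}
\item the sentences saying that $T_w$ obeys the clauses for $\neg$ and $\wedge$, and the members of $\Psi$ with $T_w$ for $T_1$;
\item $\rho_i$ with $T_w,T_v$ for $T_1,T_2$ if $wR_iv$, and its negation otherwise;
\item $T_w(c_p)$ if $p$ is true at $w$, and its negation otherwise;
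\item $T_w(d_v)$ if $w=v$, and its negation otherwise.
\end{itemize}
A finite part of $\Delta$ mentions only worlds from a finite non-empty set $X$. The subframe on $X$ is isomorphic to the frame of a $G$-context. The states of that context are distinct and finite in number, so every subset of it is defined within it by a formula of $\langE$. Interpret each $T_w$ as the corresponding truth set, and the constants as suitable defining formulas. This satisfies the finite part in the algebra $\langE$. By compactness and the L\"owenheim--Skolem theorem, $\Delta$ has a countable model $A$.

The elements of $A$ need not be formulas, so we return to $\langE$ as follows. Choose a map from $\Atm$ onto $A$ that sends each $p\in P$ to $c_p^A$. Since $\langE$ is the term algebra over $\Atm$, this map extends to a surjective homomorphism $g:\langE\to A$. The set $g^{-1}(T_w^A)$ obeys the Boolean clauses, so it is the truth set of a state $B^w$.

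An equality-free formula without constants holds of $\vec\alpha$ in $\langE$, under these truth sets, iff it holds of $g(\vec\alpha)$ in $A$. This is proved by induction, using surjectivity for the quantifiers. Therefore each $B^w$ satisfies $\Psi$, and $\rho_i$ holds of $(B^w,B^v)$ iff $wR_iv$. A formula mapped by $g$ to $d_w^A$ is true at $B^v$ iff $v=w$, so the states are distinct. Finally, $B^w$ and $w$ agree on $P$. Thus $w\mapsto B^w$ is the required isomorphism.

It follows that a formula refutable over $\mathbf{C}(G)$ is refutable in a $G$-context. The converse holds because frames of $G$-contexts belong to $\mathbf{C}(G)$.
\end{proof}

\paragraph{From tree axioms to belief bases}
We next isolate axioms that pass from explicit to implicit belief without any assumption of deductive closure. To treat equality uniformly, let $R_0$ and $\R_0$ be the identity relation, and let $\I{0}\varphi$, $\Id{0}\varphi$ and $\E{0}\varphi$ stand for $\varphi$.

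\begin{definition}[Pattern]
A pattern $\pi$ is a finite rooted tree with edges labelled by agents, together with a set of links $(s,i,t)$, where $s,t$ are nodes and $i\in\Agt\cup\{0\}$. A violation of $\pi$ in a frame is a map $f$ from nodes to worlds such that
\begin{itemize}
\item $f(u)R_jf(v)$ whenever $v$ is a $j$-child of $u$, and
\item $f(s)R_if(t)$ fails for every link $(s,i,t)$.
\end{itemize}
A frame satisfies $\pi$ if it has no violation of $\pi$.
\end{definition}

Satisfying a pattern is a universal first-order condition.

\begin{definition}[Tree axiom]\label{def:tree}
Given a pattern $\pi$, take a distinct atom $p_\ell$ for each link $\ell$. Starting from the leaves, define for each node $u$
\[
\theta_u\;=\;\bigvee_{\ell=(u,i,t)}\neg\I{i}p_\ell\ \vee\bigvee_{\ell=(s,i,u)}p_\ell\ \vee\bigvee_{v\text{ a $j$-child of }u}\I{j}\theta_v .
\]
This is one disjunction, equal to $\bot$ if it has no disjuncts. The tree axiom $\theta_\pi$ is the formula at the root.
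\end{definition}

\begin{example}\label{ex:table}
The following are tree axioms for one agent, shown with their patterns.
\[
\begin{array}{lll}
\sys{T} & \neg\I{}p\vee p & xRx\\
\sys{4} & \neg\I{}p\vee\I{}\I{}p & xRy,\ yRz\ \Rightarrow\ xRz\\
\sys{5} & \I{}p\vee\I{}\neg\I{}p & xRy,\ xRz\ \Rightarrow\ zRy\\
\sys{B} & p\vee\I{}\neg\I{}p & xRy\ \Rightarrow\ yRx\\
\sys{.3} & \I{}(\neg\I{}p\vee q)\vee\I{}(\neg\I{}q\vee p) & xRy,\ xRz\ \Rightarrow\ yRz\text{ or }zRy\\
\sys{.4} & \neg q\vee\I{}(q\vee p)\vee\I{}\neg\I{}p & xRy,\ xRz\ \Rightarrow\ x=y\text{ or }zRy
\end{array}
\]
\end{example}

\begin{lemma}\label{lem:corr}
A frame validates $\theta_\pi$ iff it satisfies $\pi$.
\end{lemma}

\begin{proof}
Suppose $\theta_\pi$ is false at some world under some valuation. Starting from the root, choose $f$ respecting the edges so that each $\theta_u$ is false at $f(u)$. For a link $\ell=(s,i,t)$, the formula $\I{i}p_\ell$ is true at $f(s)$ and $p_\ell$ is false at $f(t)$. Hence $f$ is a violation.

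Conversely, let $f$ be a violation. For $\ell=(s,i,t)$, make $p_\ell$ true exactly at the $R_i$-successors of $f(s)$. By induction from the leaves, each $\theta_u$ is false at $f(u)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
The frame of every $\{\theta_\pi\ex\}$-context satisfies $\pi$.
\end{lemma}

\begin{proof}
Suppose $f$ is a violation. For each link $\ell=(s,i,t)$ there is a formula $\alpha_\ell$ with $f(s)\models\E{i}\alpha_\ell$ and $f(t)\not\models\alpha_\ell$. For $i\neq0$ this is the definition of $\R_i$. For $i=0$ it holds because the two states differ. Let $h(p_\ell)=\alpha_\ell$.

We show by induction from the leaves that $h(\theta_u\ex)$ is false at $f(u)$. The disjuncts coming from links are false by the choice of $\alpha_\ell$. If $v$ is a $j$-child of $u$, then $h(\theta_v\ex)$ is false at the $j$-alternative $f(v)$ of $f(u)$. So this formula is not in $j$'s base at $f(u)$, and the disjunct $\E{j}h(\theta_v\ex)$ is false. At the root we obtain a false instance of $\theta_\pi\ex$, a contradiction.
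\end{proof}

\begin{lemma}\label{lem:canon}
Let $\Lambda$ be a logic. For a maximal $\Lambda$-consistent set $\Gamma\subseteq\langI$, let $B^\Gamma$ be the state with truth set $\Gamma\ex$. These states are exactly the $\Lambda\ex$-states. If $\Cxt$ contains all of them, then for $\varphi\in\langI$ we have $(B^\Gamma,\Cxt)\models\varphi$ iff $\varphi\in\Gamma$.
\end{lemma}

\begin{proof}
A subset of $\langI$ is maximal $\Lambda$-consistent iff it contains $\Lambda$ and obeys the Boolean clauses. As $\Lambda\ex$ is closed under instances, the first claim follows. By necessitation, every base in $B^\Gamma$ contains $\Lambda\ex$. So every alternative of $B^\Gamma$ has the form $B^\Delta$. Moreover, $B^\Gamma\R_iB^\Delta$ iff $\{\psi:\I{i}\psi\in\Gamma\}\subseteq\Delta$. Hence the states $B^\Gamma$ form a generated submodel of $\Cxt$ isomorphic to the canonical model of $\Lambda$.
\end{proof}

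\begin{theorem}\label{th:tree}
If $\Theta$ is a set of tree axioms, then $\Theta\ex$ grounds $\sys{K}+\Theta$. Every formula of $\langI$ outside $\sys{K}+\Theta$ is already refuted in the context of all $\Theta\ex$-states.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:corr} and \ref{lem:transfer}, the frame of every $\Theta\ex$-context validates $\Lambda=\sys{K}+\Theta$. If $\varphi\notin\Lambda$, some maximal $\Lambda$-consistent set omits $\varphi$. Every $\Lambda\ex$-state is a $\Theta\ex$-state, so Lemma \ref{lem:canon} applies to the context of all $\Theta\ex$-states.
\end{proof}

\paragraph{From universal classes to tree axioms}
The remaining step concerns Kripke semantics only. It uses the diagram technique from the theory of subframe logics \cite{Fine,Wolter}.

\begin{proposition}\label{prop:sub}
Let $\mathbf{C}$ be closed under subframes, and let $\Lambda=\Log(\mathbf{C})$ be strongly complete for $\mathbf{C}$. Then $\Lambda=\sys{K}+\Theta$, where $\Theta$ is the set of tree axioms in $\Lambda$.
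\end{proposition}

\begin{proof}
Let $\varphi\notin\sys{K}+\Theta$. By Theorem \ref{th:tree} and Lemma \ref{lem:transfer}, $\varphi$ is refutable over a frame satisfying the patterns of $\Theta$. These conditions are universal. So $\varphi$ is refutable at a world $w_0$ of a countable frame $F$ that satisfies them and is generated by $w_0$. It suffices to show that $F$ validates $\Lambda$.

Let $U$ be the path tree of $F$ at $w_0$, with root $o$. Take distinct atoms $p_u$ for $u\in U$, and consider the formulas
\begin{align}
&p_u\to\Id{j}p_{u'} &&\text{for $u'$ a $j$-child of $u$},\label{eq:forth}\\
&\neg(p_s\wedge\Id{i}p_t) &&\text{for $i\in\Agt\cup\{0\}$ and $s,t\in U$ such that $e(s)R_ie(t)$ fails}.\label{eq:non}
\end{align}
Let $\Delta$ consist of $p_o$ and all $\I{v}\psi$, where $v$ is a word and $\psi$ is one of these formulas.

A finite part of $\Delta$ mentions only nodes of a finite subtree $U_0$ containing $o$. Turn $U_0$ into a pattern $\pi$ by taking as links all $(s,i,t)$ over $U_0$ for which $e(s)R_ie(t)$ fails. Then $e$ is a violation of $\pi$ in $F$. Hence $\theta_\pi\notin\Theta$, that is, $\theta_\pi\notin\Lambda$. By Lemma \ref{lem:corr}, some frame in $\mathbf{C}$ has a violation $f$ of $\pi$. Making $p_u$ true exactly at $f(u)$ satisfies our finite part at $f(o)$.

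So $\Delta$ is $\Lambda$-consistent. By strong completeness it is true at a world $x_0$ of a model over a frame in $\mathbf{C}$. Let $X$ be the set of worlds that are reachable from $x_0$ in zero or more steps and satisfy some $p_u$. For $x\in X$, put $g(x)=e(u)$ if $x$ satisfies $p_u$. By \eqref{eq:non} for $i=0$, the map $g$ is well defined. By \eqref{eq:non} for $i\neq0$, it preserves the relations. If $x$ satisfies $p_u$ and $g(x)R_jw$, then \eqref{eq:forth} for the child $ujw$ gives a $j$-successor of $x$ in $X$ that is mapped to $w$.

Thus $g$ is a bounded morphism from the subframe on $X$ to $F$. It is surjective because $g(x_0)=w_0$ generates $F$. The subframe on $X$ belongs to $\mathbf{C}$, so $F$ validates $\Lambda$.
\end{proof}

\paragraph{Characterization of the groundable logics}
We can now state the main result.

\begin{theorem}\label{th:main}
For every $\Lambda\subseteq\langI$, the following are equivalent:
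\begin{enumerate}
\item[(a)] $\Lambda$ is groundable;
\item[(b)] $\Lambda=\Lambda(G)$ for some first-order semantics $G$;
\item[(c)] $\Lambda$ is the logic of a universal class of frames;
\item[(d)] $\Lambda=\sys{K}+\Theta$ for some set $\Theta$ of tree axioms.
\end{enumerate}
\end{theorem}

\begin{proof}
Sets of laws are first-order semantics, so (a) implies (b). Theorem \ref{th:repr} gives (c) from (b). A universal class is closed under subframes, and its logic is strongly complete for it by first-order compactness. So Proposition \ref{prop:sub} gives (d) from (c). Theorem \ref{th:tree} gives (a) from (d).
\end{proof}

Any combination of the axioms in Example \ref{ex:table}, for any agents, is therefore grounded by its explicit reading. In the other direction, (d) and Lemma \ref{lem:corr} show that the frames validating a groundable logic form a universal class. This excludes the provability logic \sys{GL}, whose frames are not first-order definable \cite{BRV}. It also excludes
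\[
\sys{S4.2}=\sys{S4}+\{\Id{}\I{}p\to\I{}\Id{}p\}.
\]
Indeed, the four-element diamond order validates \sys{S4.2}, but no longer does so when its top is removed.

The restriction to consistent contexts made in \cite{Lorini18} adds exactly the axioms $\sys{D}=\{\neg\I{i}\bot:i\in\Agt\}$.

\begin{proposition}\label{prop:consistent}
For every set $\Sigma$ of laws, the formulas of $\langI$ valid in all consistent $\Sigma$-contexts are those of $\Lambda(\Sigma)+\sys{D}$.
\end{proposition}

\begin{proof}
Let $\mathbf{C}$ be the class given for $\Sigma$ by Theorem \ref{th:repr}. The frame of a consistent $\Sigma$-context is a serial member of $\mathbf{C}$, so it validates $\Lambda(\Sigma)+\sys{D}$. If $\varphi$ is outside this logic, then $\neg\varphi$ together with all $\I{v}\neg\I{i}\bot$ is $\Lambda(\Sigma)$-consistent. By compactness this set is true at a world of a countable model over $\mathbf{C}$. The submodel generated by that world is serial and its frame is in $\mathbf{C}$. Theorem \ref{th:repr} turns it into a consistent $\Sigma$-context refuting $\varphi$.
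\end{proof}

This accounts for \sys{KD} and \sys{KD45}. It does not help with \sys{S4.2}: if $\Lambda(\Sigma)+\sys{D}=\sys{S4.2}$, then $\Lambda(\Sigma)+\{\sys{T}\}=\sys{S4.2}$, which would be groundable by Theorem \ref{th:main}.

The quantification over contexts in Definition \ref{def:ground} matters. If only the largest $\Sigma$-context were admitted, Lemma \ref{lem:canon} would give every consistent logic $\Lambda$ from $\Sigma=\Lambda\ex$. That context is just the canonical model, in which the agents are logically omniscient.

\section{Axiomatics}\label{sec:axiomatics}

We now turn to the full language, and allow schemata to mention implicit belief too. For $\Sigma\subseteq\lang$, a \emph{$\Sigma$-context} is a context in which all instances of members of $\Sigma$ are valid. For laws this agrees with Definition \ref{def:ground}. Consistency is imposed by including \sys{D} in $\Sigma$.

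A \emph{form} is an expression generated by
\[
\chi::=\varphi\mid\sharp_1\mid\sharp_2\mid\chi\vee\chi\mid\I{j}\chi\qquad(\varphi\in\lang,\ j\in\Agt)
\]
in which each of the holes $\sharp_1,\sharp_2$ occurs exactly once. We write $\chi(\psi_1,\psi_2)$ for the result of filling them.

\begin{definition}
The calculus $\sys{L}(\Sigma)$ extends classical propositional logic over $\lang$ by all instances of members of $\Sigma$ and, for every agent $i$, by:
\begin{align}
&(\I{i}\varphi\wedge\I{i}(\varphi\to\psi))\to\I{i}\psi\tag{\textbf{K}}\\
&\E{i}\alpha\to\I{i}\alpha\tag{\textbf{Int}}\\
&\frac{\varphi}{\I{i}\varphi}\tag{\textbf{Nec}}\\
&\frac{\chi(\neg\E{i}p,\ p)}{\chi(\neg\I{i}\varphi,\ \varphi)}\quad\text{for a form $\chi$ not containing the atom $p$.}\tag{\textbf{Tr}}
\end{align}
\end{definition}

The \emph{transfer rule} \textbf{Tr} expresses that a state ruled out by an implicit belief is ruled out by some explicit belief. For the law of Example \ref{ex:four}, the other principles yield $\neg\E{1}p\vee\I{1}\I{1}p$, and \textbf{Tr} then yields $\neg\I{1}\varphi\vee\I{1}\I{1}\varphi$. The rule cannot be omitted here. If all formulas $\E{i}\alpha$ are interpreted as false, then everything derivable without \textbf{Tr} holds in every Kripke model, transitive or not.

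\begin{theorem}\label{th:complete}
For every $\Sigma\subseteq\lang$, a formula of $\lang$ is derivable in $\sys{L}(\Sigma)$ iff it is valid in all $\Sigma$-contexts.
\end{theorem}

\begin{proof}
For soundness, only \textbf{Tr} needs an argument. Suppose $\chi(\neg\I{i}\varphi,\varphi)$ is false at $B$ in a $\Sigma$-context $\Cxt$. Descending through $\chi$, choose for each of its parts a state where that part, with the holes filled, is false. We keep the same state at a disjunction and move to a $j$-alternative at $\I{j}$. The two holes receive states $C$ and $C'$ such that $\I{i}\varphi$ is true at $C$ and $\varphi$ is false at $C'$. So $C\R_iC'$ fails, and some $\alpha\in C_i$ is false at $C'$. Ascending through $\chi$ along the same states, we see that $\chi(\neg\E{i}\alpha,\alpha)$ is false at $B$.

Choose an onto substitution $h$ that fixes the atoms of $\chi$ and sends $p$ to $\alpha$. By Lemma \ref{lem:pull}, $\Cxt^h$ is a $\Sigma$-context and the premise $\chi(\neg\E{i}p,p)$ is false at $(B^h,\Cxt^h)$.

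For completeness we build a context step by step. A \emph{network} is a finite rooted tree with edges labelled by agents and with a finite set $\lambda(u)\subseteq\lang$ at each node. Put
\[
N_u=\bigvee_{\psi\in\lambda(u)}\neg\psi\ \vee\bigvee_{v\text{ a $j$-child of }u}\I{j}N_v,
\]
and let $N$ be this formula at the root. The network is \emph{coherent} if $N$ is not derivable. If some $N_u$ is derivable, so is $N$, by \textbf{Nec}. Hence the labels of a coherent network are consistent. By \textbf{Int}, it also has the following property:
\begin{equation}\label{eq:edge}
\text{if $v$ is a $j$-child of $u$ and $\E{j}\alpha\in\lambda(u)$, then $\neg\alpha\notin\lambda(v)$.}
\end{equation}
A coherent network has coherent extensions of three kinds.
\begin{enumerate}
\item Given $u$ and $\psi$, we can add one of $\psi,\neg\psi$ to $\lambda(u)$. Since $\vee$ and $\I{j}$ distribute over $\wedge$, the formula $N$ is provably equivalent to the conjunction of the formulas of the two extensions.
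\item If $\neg\I{j}\psi\in\lambda(u)$, we can give $u$ a new $j$-child labelled $\{\neg\psi\}$. The new disjunct of $N_u$ is equivalent to one already present.
\item If $\I{i}\psi\in\lambda(s)$ and $\neg\psi\in\lambda(t)$, for any nodes $s,t$, we can add $\E{i}p$ to $\lambda(s)$ and $\neg p$ to $\lambda(t)$, where $p$ does not occur in $N$. To see this, obtain a form $\chi$ from $N$ by adding the disjunct $\sharp_1$ at $s$ and the disjunct $\sharp_2$ at $t$. The formula of the extension is equivalent to $\chi(\neg\E{i}p,p)$, and $N$ is equivalent to $\chi(\neg\I{i}\psi,\psi)$. If the former were derivable, \textbf{Tr} would give the latter.
\end{enumerate}

Let $\varphi_0$ be underivable. Start from a single node labelled $\{\neg\varphi_0\}$. There are countably many possible requests for the three steps, so we can arrange that each request that becomes applicable is eventually carried out. In the limit, each node $u$ carries a maximal consistent set $\Gamma_u$. Let $B^u$ be the state with truth set $\Gamma_u\cap\langE$, and let $\Cxt$ be the set of these states. By \eqref{eq:edge}, $B^u\R_jB^v$ whenever $v$ is a $j$-child of $u$.

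We show by induction on $\psi$, for all $u$, that $(B^u,\Cxt)\models\psi$ iff $\psi\in\Gamma_u$. The cases of $\langE$ and of the connectives are immediate. If $\neg\I{i}\psi\in\Gamma_u$, step 2 supplies an alternative of $B^u$ at which $\psi$ is false. Now let $\I{i}\psi\in\Gamma_u$ and $B^u\R_iB^t$. If $\neg\psi$ were in $\Gamma_t$, step 3 would supply an atom in $B^u_i$ that is false at $B^t$, which is impossible. So $\psi\in\Gamma_t$, and $\psi$ is true at $B^t$.

Each $\Gamma_u$ contains all instances of members of $\Sigma$. Therefore $\Cxt$ is a $\Sigma$-context, and it refutes $\varphi_0$.
\end{proof}

\section{Relationship with the logic of general awareness}\label{sec:awareness}

An \emph{awareness structure} \cite{FH} is a Kripke model with sets $A_i(w)\subseteq\langE$. Here $\E{i}\alpha$ is true at $w$ iff $\alpha\in A_i(w)$ and $\alpha$ is true at all $R_i$-successors of $w$. Such a structure imposes no closure on explicit beliefs. In \cite{Lorini18}, serial awareness structures are shown to satisfy the same formulas as consistent belief base models.

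We prove a counterpart for every groundable logic, at the price of reserving one syntactic shape. A formula is \emph{repetition-free} if, with abbreviations expanded, it has no subformula of the form $\delta\wedge\delta$. The reserved formulas will also let a belief base carry out a computation. We use the following standard fact \cite{SS,Lloyd}. Given finitely many recursively enumerable relations on $\mathbb{N}$, there is a finite set of definite Horn clauses over $0$ and successor, possibly with auxiliary predicates, whose least model interprets designated predicates as those relations.

\begin{theorem}\label{th:aware}
Every groundable logic $\Lambda$ is grounded by a set $\Sigma$ of laws with the following property: a repetition-free formula of $\lang$ is satisfiable in a $\Sigma$-context iff it is satisfiable in an awareness structure whose frame validates $\Lambda$. If $\Lambda$ is recursively enumerable, $\Sigma$ can be taken to consist of a single law.
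\end{theorem}

\begin{proof}
\emph{Step 1: padded laws.} Call the formulas $\neg\neg\gamma\wedge\neg\neg\gamma$, for $\gamma\in\langE$, \emph{padded}. Define $\theta_u^*$ by the recursion that gives $\theta_u\ex$, except that a $j$-child $v$ contributes the disjunct $\E{j}(\neg\neg\theta_v^*\wedge\neg\neg\theta_v^*)$. Let
\[
\Sigma_0=\{\theta_\pi^*:\theta_\pi\in\Lambda\}.
\]
The proof of Lemma \ref{lem:transfer} applies to $\theta_\pi^*$, since padding does not affect truth values. By Theorem \ref{th:main}(d), the frame of every $\Sigma_0$-context validates $\Lambda$. Putting $A_i(B)=B_i$ makes such a context an awareness structure with the same true formulas.

Conversely, consider an awareness structure whose frame validates $\Lambda$ and in which every $A_i(w)$ contains all padded formulas. Then all instances of $\Sigma_0$ are true everywhere. Suppose instead that $h(\theta_\pi^*)$ is false somewhere, with $\theta_\pi\in\Lambda$. If $\E{j}\delta$ is false at a world and $\delta$ is padded, then $\delta$ is false at a $j$-successor. So, starting from the root, we can choose $f$ respecting the edges with each $h(\theta_u^*)$ false at $f(u)$. For each link $\ell=(s,i,t)$, the formula $\E{i}h(p_\ell)$ is true at $f(s)$ and $h(p_\ell)$ is false at $f(t)$. Thus $f$ is a violation, contradicting Lemma \ref{lem:corr}.

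\emph{Step 2: from awareness structures to contexts.} Let $\varphi$ be repetition-free or in $\langI$, and let it be satisfied in an awareness structure $M$ whose frame validates $\Lambda$. By the L\"owenheim--Skolem theorem, treating awareness of each formula as a unary predicate, we may take $M$ countable. As in \cite{Lorini18}, choose distinct atoms $q_{i,w}$ not in $\varphi$, and make $q_{i,w}$ true exactly at the $R_i$-successors of $w$. Add these atoms and all padded formulas to every awareness set. The truth of $\varphi$ is unaffected, since it depends only on the frame, the atoms of $\varphi$, and awareness of those $\alpha$ for which some $\E{i}\alpha$ occurs in $\varphi$.

Let $B^w$ be the state with truth set $\{\alpha:M,w\models\alpha\}$. By Step 1 it is a $\Sigma_0$-state. If $wR_iv$, then $B^w\R_iB^v$ by the truth condition for $\E{i}$. The converse holds because $q_{i,w}\in B_i^w$. By induction, $w$ and $B^w$ satisfy the same formulas of $\lang$, in the context of all these states. So $\varphi$ is satisfiable in a $\Sigma_0$-context. As $\Lambda$ is the logic of a class of frames, $\Sigma_0$ grounds $\Lambda$. This proves the first claim.

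\emph{Step 3: a program generating the instances of $\Sigma_0$.} Suppose $\Lambda$ is recursively enumerable. Then so is $\Sigma_0$, for an effective choice of atoms in Definition \ref{def:tree}. List the atoms as $p_0,p_1,\dots$ and fix an effective injective coding of $\langE$ by numbers. Consider the following relations on $\mathbb{N}$:
\begin{itemize}
\item $\pr{Atom}(a,k)$: $a$ codes $p_k$;
\item $\pr{Neg}(a,b)$, $\pr{And}(a,b,c)$, $\pr{Exp}_i(a,b)$: $a$ codes $\neg\beta$, $\beta\wedge\gamma$, $\E{i}\beta$ respectively, where $b$ codes $\beta$ and $c$ codes $\gamma$;
\item $\pr{Ax}(a)$: $a$ codes a member of $\Sigma_0$.
\end{itemize}
Take a finite Horn program for them, with all predicates of positive arity. Rewrite its terms over the operations of $\langE$, replacing $0$ by $z\wedge z$ for a new variable $z$, and successor by $\neg$. Add two new predicates and the clauses
\begin{align*}
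&\Rightarrow\pr{Get}(z\wedge z,\ x\wedge y,\ x),\\
\pr{Get}(k,y,u)&\Rightarrow\pr{Get}(\neg k,\ x\wedge y,\ u),\\
\pr{Atom}(a,k),\ \pr{Get}(k,y,u)&\Rightarrow\pr{Val}(a,y,u),\\
\pr{Neg}(a,b),\ \pr{Val}(b,y,u)&\Rightarrow\pr{Val}(a,y,\neg u),\\
\pr{And}(a,b,c),\ \pr{Val}(b,y,u),\ \pr{Val}(c,y,v)&\Rightarrow\pr{Val}(a,y,u\wedge v),\\
\pr{Exp}_i(a,b),\ \pr{Val}(b,y,u)&\Rightarrow\pr{Val}(a,y,\E{i}u).
\end{align*}
Call the result $\Pi$. An interpretation of its predicates over $\langE$ \emph{outputs} $\alpha$ if $\pr{Ax}(\kappa)$ and $\pr{Val}(\kappa,\eta,\alpha)$ hold for some $\kappa,\eta$. We read conjunctions as lists, putting $(\alpha\wedge\beta)[0]=\alpha$ and $(\alpha\wedge\beta)[k+1]=\beta[k]$ when the latter is defined.

(i) \emph{Every model of $\Pi$ over $\langE$ outputs all instances of $\Sigma_0$.} Let $\bar k=\neg^k(p_0\wedge p_0)$. The restrictions of the numerical predicates to these numerals form a model of the original program, so they contain its least model. Given $\gamma\in\Sigma_0$ and $h$, choose $\eta$ with $\eta[k]=h(p_k)$ for all $p_k$ in $\gamma$. By induction on $k$, $\pr{Get}(\bar k,\zeta,\zeta[k])$ holds for every $\zeta$ for which $\zeta[k]$ is defined. By induction on subformulas, $\pr{Val}(\bar a,\eta,h(\gamma))$ holds for the code $a$ of $\gamma$. We also have $\pr{Ax}(\bar a)$.

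(ii) \emph{Some model of $\Pi$ over $\langE$ outputs only instances of $\Sigma_0$.} Let $\nu(\alpha)$ be the number of negations at the front of $\alpha$. Let a numerical predicate hold of a tuple of formulas iff it holds of their $\nu$-values in the least model. The numerical clauses are satisfied because $\nu(\alpha\wedge\alpha)=0$ and $\nu(\neg\alpha)=\nu(\alpha)+1$. Let $\pr{Get}(\kappa,\eta,\alpha)$ hold iff $\eta[\nu(\kappa)]$ is defined and equals $\alpha$. Let $\pr{Val}(\kappa,\eta,\alpha)$ hold iff $\nu(\kappa)$ codes a formula $\gamma$, $\eta[k]$ is defined for each $p_k$ in $\gamma$, and substituting these formulas for those atoms turns $\gamma$ into $\alpha$. The displayed clauses hold, and every output is an instance of a member of $\Sigma_0$.

\emph{Step 4: the single law.} Number the predicates of $\Pi$ as $P_1,\dots,P_m$. For $P_j$ of arity $k$, define the \emph{tag}
\[
\langle P_j(\alpha_1,\dots,\alpha_k)\rangle=\neg(\mu\wedge\neg\mu)\wedge\neg(\mu\wedge\neg\mu),
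\quad\text{where }\mu=\neg^j\big(\alpha_1\wedge(\dots\wedge(\alpha_k\wedge\alpha_k))\big).
\]
A tag is a tautology from which $j$ and the arguments can be recovered. It is neither padded nor repetition-free, and tagging commutes with substitutions. Read the variables of $\Pi$ as atoms and its clauses as implications, and replace each $P(\vec t\,)$ by $\E{1}\langle P(\vec t\,)\rangle$. Let $\sigma$ be the conjunction of the resulting formulas with
\[
\big(\E{1}\langle\pr{Ax}(a)\rangle\wedge\E{1}\langle\pr{Val}(a,y,u)\rangle\big)\to u .
\]
In a $\{\sigma\}$-state, the tags in agent 1's base describe a model of $\Pi$, and all its outputs are true. By (i), every $\{\sigma\}$-context is a $\Sigma_0$-context.

For the converse, make one more change to $M$ in Step 2. At every world, let agent 1 be aware of $\langle P(\vec\alpha)\rangle$ iff $P(\vec\alpha)$ holds in the model of (ii). This affects neither $\varphi$ nor awareness of padded formulas and atoms. Since tags are tautologies, $\E{1}\langle P(\vec\alpha)\rangle$ is now true iff $P(\vec\alpha)$ holds in that model. So all instances of the translated clauses are true. Instances of the last conjunct are true by (ii) and Step 1. The states $B^w$ are therefore $\{\sigma\}$-states, and $\{\sigma\}$ has both properties established for $\Sigma_0$.
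\end{proof}

The agents in these groundings are not logically omniscient. For example, $\E{1}(p\wedge q)\wedge\neg\E{1}p$ remains satisfiable whenever $\Lambda$ is consistent. We also obtain an exact description of what finite specifications can achieve.

\begin{theorem}\label{th:single}
For every $\Lambda\subseteq\langI$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Lambda$ is grounded by a single law;
\item[(b)] $\Lambda$ is grounded by a recursively enumerable set of laws;
\item[(c)] $\Lambda$ is recursively enumerable and is the logic of a universal class of frames.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). If $\Sigma$ is recursively enumerable, so is the set of theorems of $\sys{L}(\Sigma)$. Hence (b) implies (c) by Theorems \ref{th:main} and \ref{th:complete}. Theorems \ref{th:main} and \ref{th:aware} give (a) from (c).
\end{proof}

\section{Finite belief bases}\label{sec:finite}

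The law in Example \ref{ex:four} makes every non-empty base of agent 1 infinite. We show that no other choice of laws avoids this. Throughout the section, accessibility is the relation $\R_i$ of Definition \ref{def:alt}.

A state is \emph{finite} if all its bases are finite. For a set $\Sigma$ of laws, let $\Lambda_\fin(\Sigma)$ be the set of formulas of $\langI$ valid in all contexts consisting of finite $\Sigma$-states. The contexts themselves may be infinite. Agent $i$ is \emph{blank} for $\Sigma$ if her base is empty in every finite $\Sigma$-state.

\begin{lemma}\label{lem:finite}
Suppose $i$ is not blank for $\Sigma$. Then every state whose bases are all empty is a $\Sigma$-state. Moreover, there is a truth value $b$ such that, for every atom $q$ and every valuation $V$ giving $q$ the value $b$, some finite $\Sigma$-state has valuation $V$ and has $\{q\}$ as agent $i$'s base.
\end{lemma}

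\begin{proof}
Let $B$ be a finite $\Sigma$-state with $B_i\neq\emptyset$. Choose a tautology and a contradiction longer than every formula in the bases of $B$. Given $V$, let $h$ send the atoms in $V$ to the tautology and the others to the contradiction. Every formula contains an atom, so $B^h$ has empty bases and valuation $V$. It is a $\Sigma$-state by Lemma \ref{lem:pull}.

Now let $\alpha$ be a longest member of $B_i$, and let $b$ be its truth value at $B$. Given $q$ and $V$ as in the statement, modify $h$ by putting $h(q)=\alpha$. Again $B^h$ has valuation $V$. If $h(\beta)\in B_j$, then $q$ is the only atom of $\beta$, and $\beta$ is no longer than $h(\beta)$. So $B^h$ is finite. By the maximality of $\alpha$, we have $h(\beta)\in B_i$ iff $\beta=q$.
\end{proof}

\begin{theorem}\label{th:kt}
Let $\Sigma$ be a set of laws for which agent $i$ is not blank. Every formula of $\Lambda_\fin(\Sigma)$ whose only modal operator is $\I{i}$ is a theorem of \sys{KT}.
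\end{theorem}

\begin{proof}
Let $\varphi\notin\sys{KT}$ have $\I{i}$ as its only modal operator. It has a finite reflexive countermodel. As $\varphi\notin\sys{K}$, it also has a finite irreflexive countermodel, namely a finite tree \cite{BRV}. Take the first if the value $b$ of Lemma \ref{lem:finite} is true, and the second otherwise.

For each world $w$, make a new atom $q_w$ true exactly at the successors of $w$. Then $q_w$ has value $b$ at $w$. By Lemma \ref{lem:finite} there is a finite $\Sigma$-state $B^w$ with the valuation of $w$ and with $B^w_i=\{q_w\}$. We have $B^w\R_iB^v$ iff $v$ is a successor of $w$. Hence the context of these states refutes $\varphi$.
\end{proof}

Interaction between different agents is less restricted. A \emph{path axiom for $i$} is a formula $\Id{u}\I{i}p\to\I{v}p$, where $u,v$ are words over $\Agt$. Up to equivalence, these include \sys{T}, \sys{4}, \sys{5} and \sys{B}. A logic is \emph{non-degenerate} if, for each agent $i$, it omits some path axiom for $i$.

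With a path axiom in which $u=\varepsilon$ we associate the rewriting rule $i\to v$. We write $\Rightarrow^*$ for derivability between words by such rules. A set of rules is \emph{left-recursive} if $i\Rightarrow^*iv$ for some agent $i$ and some $v\neq\varepsilon$. For a set $Y$ of words, let $\mathit{Cl}(Y)$ be its closure under applying rules to the \emph{first} letter.

\begin{lemma}\label{lem:pump}
For a finite set of rules that is not left-recursive, $\mathit{Cl}(Y)$ is finite whenever $Y$ is.
\end{lemma}

\begin{proof}
Let $k\geq1$ bound the lengths of the right-hand sides. Suppose rewriting of first letters produces $v_0,\dots,v_m$ with $|v_m|>|v_0|+nk$. For $c=0,\dots,n$, let $a_c$ be the last index with $|v_{a_c}|\leq|v_0|+ck$. A step adds fewer than $k$ letters, so $a_0<\dots<a_n<m$. Two of these words, say $v_a$ and $v_{a'}$ with $a<a'$, begin with the same letter $j$. Write $v_a=jz$. All later words are longer than $v_a$, so the suffix $z$ is never rewritten. Hence $v_{a'}=jyz$ with $y\neq\varepsilon$ and $j\Rightarrow^*jy$, a contradiction. So lengths in $\mathit{Cl}(Y)$ are bounded.
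\end{proof}

\begin{theorem}\label{th:path}
Let $\Theta$ be a finite set of path axioms such that $\Lambda=\sys{K}+\Theta$ is non-degenerate. Then $\Lambda=\Lambda_\fin(\Sigma)$ for some set $\Sigma$ of laws iff every member of $\Theta$ has the form $\I{i}p\to\I{v}p$ and the associated rules are not left-recursive.
\end{theorem}

\begin{proof}
($\Rightarrow$) If $i$ were blank, then $\R_i$ would relate any two finite $\Sigma$-states, and $\Lambda$ would contain all path axioms for $i$. So no agent is blank. Fix $i$. By Lemma \ref{lem:finite}, there is a context $\{B,C,C'\}$ of finite $\Sigma$-states such that $B_i=\{p\}$, all bases of $C$ and $C'$ are empty, $C\models p$ and $C'\not\models p$. Every state is an alternative of $C$ and of $C'$, for every agent.

If $u\neq\varepsilon$, then $\Id{u}\I{i}p\to\I{v}p$ is false at $C'$, so it is not in $\Theta$. If $v\neq\varepsilon$, then $\I{i}p\to\I{i}\I{v}p$ is false at $B$, because $B\R_iC$. This formula would belong to $\Lambda$ if $i\Rightarrow^*iv$.

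($\Leftarrow$) Let $\Sigma=\Theta\ex$. Each member of $\Theta$, written as a disjunction, is the tree axiom of a path with one link. So $\Lambda=\Lambda(\Sigma)\subseteq\Lambda_\fin(\Sigma)$ by Theorem \ref{th:tree}. Let $\varphi\notin\Lambda$. By Theorem \ref{th:main}, $\varphi$ is false at a world $w_0$ of a countable model $M$ whose frame validates $\Lambda$. In this frame, if $i\Rightarrow^*a$, then the endpoints of any path labelled $a$ are related by $R_i$.

For an agent $i$ and a word $a$, define
\[
Y(i,\varepsilon)=\mathit{Cl}(\{i\}),\qquad Y(i,aj)=\mathit{Cl}(\{v:jv\in Y(i,a)\}).
\]
These sets are finite by Lemma \ref{lem:pump}. By induction, $v\in Y(i,a)$ implies $i\Rightarrow^*av$.

Let $U$ be the path tree at $w_0$. Write $s\leq t$ if $s$ is $t$ or an ancestor of $t$, and let $a(s,t)$ be the word labelling the path between them. Choose distinct atoms $q_{i,s}$ not in $\varphi$. Let $X_t$ consist of the atoms of $\varphi$ true at $e(t)$ and of the formulas
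\[
\E{v}q_{i,s}\qquad\text{with }s\leq t,\ i\in\Agt,\ v\in Y(i,a(s,t)).
\]
Let $B^t$ be the state in which an atom or a formula $\E{j}\alpha$ is true iff it belongs to $X_t$. This state is finite. It is a $\Sigma$-state because the sets $Y(i,a)$ are closed under rewriting first letters.

If $t'$ is a $j$-child of $t$, then $B^t\R_jB^{t'}$ by the definition of $Y(i,aj)$. Conversely, suppose $B^s\R_iB^t$. Since $q_{i,s}\in B^s_i$, this atom is true at $B^t$. So $s\leq t$ and $\varepsilon\in Y(i,a(s,t))$. Hence $i\Rightarrow^*a(s,t)$, and $e(s)R_ie(t)$. By induction, $B^t$ and $e(t)$ agree on all subformulas of $\varphi$, in the context $\{B^t:t\in U\}$. Thus $\varphi\notin\Lambda_\fin(\Sigma)$.
\end{proof}

\begin{example}
A logic axiomatized by formulas $\I{i}p\to\I{v}p$ is always non-degenerate: it is valid on the two-element reflexive chain, where $\Id{i}\I{i}p\to p$ fails. The rule $i\to\varepsilon$ is not left-recursive, so the bound in Theorem \ref{th:kt} is attained. The logic of $\I{1}p\to\I{2}\I{1}p$, in which agent 2 is informed of agent 1's beliefs, can also be grounded on finite states. If we add $\I{2}p\to\I{1}\I{2}p$, it no longer can, since $1\Rightarrow^*121$.
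\end{example}

\section{Related work}\label{sec:related}

The belief base semantics, its completeness theorem with \sys{KD} for implicit belief, and its embedding into the logic of general awareness are due to Lorini \cite{Lorini18}. So is the device of naming a set of alternatives by a fresh atom, which we used in Sections \ref{sec:awareness} and \ref{sec:finite}. In \cite{Lorini19} he shows that arbitrary and correct belief bases give \sys{K} and \sys{KT}, both over all contexts and over the largest one. These are the cases of Theorem \ref{th:tree} in which $\Theta$ is empty or consists of the axioms \sys{T}. The journal version \cite{Lorini20} treats several forms of introspection for explicit and implicit belief. These works concern particular systems, for which they also obtain complexity results. Theorems \ref{th:main}, \ref{th:complete} and \ref{th:single} range over all sets of laws. We know of no earlier characterization of this kind.

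The purely modal part of our argument rests on known ideas. Subframe logics were introduced by Fine \cite{Fine}. Wolter \cite{Wolter} studied them without transitivity, and showed that for them canonicity, strong completeness and determination by a universal class coincide. Proposition \ref{prop:sub} is a variant of this, proved here because we need the particular shape of the axioms. Tree axioms are equivalent to Sahlqvist formulas, and Lemma \ref{lem:corr} is an instance of Sahlqvist correspondence \cite{Sahlqvist,BRV}. The new content of Theorem \ref{th:main} is that these logics are exactly the ones satisfying (a) or (b).

Syntactic counterparts of modal systems also appear in Konolige's deduction model \cite{Konolige} and in justification logic, where Fitting \cite{Fitting} realizes a large family of modal logics, including \sys{S4.2}. There, beliefs or justifications are closed under inference, and the principles are not required to survive every restriction of the set of states.

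The rule \textbf{Tr} belongs to the family of rules with a fresh atom initiated by Gabbay \cite{Gabbay}. Our forms are a two-hole version of Goldblatt's admissible forms \cite{Goldblatt}, and the step-by-step method is standard \cite{BRV}. Theorem \ref{th:single} is analogous to the results of Kleene \cite{Kleene} and of Craig and Vaught \cite{CV} on finite axiomatizability with additional predicates. No symbol has to be added in our case, since the additional predicates are stored as explicitly believed tautologies.

\section{Conclusion}

With the common ground left arbitrary, laws about belief bases yield exactly the logics of universal frame classes. Restricting to consistent contexts adds exactly the axioms \sys{D}. One law suffices for each recursively enumerable groundable logic, and one rule axiomatizes the consequences of any set of schemata.

For finite bases our classification is partial. We have a sharp upper bound on the single-agent principles of non-blank agents, and an exact criterion for non-degenerate logics given by finitely many path axioms. A description of all the sets $\Lambda_\fin(\Sigma)$ remains open. It would also be useful to find conditions on $\Sigma$ under which $\sys{L}(\Sigma)$ is decidable, and to determine which groundings can be maintained under belief base revision.

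\end{document}
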